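# Bandit algorithms without a clock achieve √T regret in adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP can be controlled by giving each state its own bandit algorithm and feeding it Monte Carlo returns. Such a learner has no clock: it sees its own visits but not the time between them. We show that these learners can nevertheless achieve $\tilde O(\sqrt T)$ regret against adversarial rewards, in episodic MDPs with $L$ layers where every state is reached with probability at least $\beta$. We also show that the optimal coefficient of $\sqrt T$ is $\beta^{-\Theta(L)}$, and that the learners must differ between layers. With time stamps, identical learners achieve a polynomial coefficient.

## 1 Introduction

Kash, Reyzin and Yu [2022] propose a reduction from reinforcement learning to bandits, called MAIN. Each state holds an adversarial bandit algorithm, which acts when that state is visited and is told only the return that follows. They study fixed rewards. Since every component tolerates an adversary, we ask: *can the whole tolerate an adversary too?*

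The obstacle is what they call stickiness. A learner controls its regret over its own visits, while the MDP charges it in every episode. A visit made when the reach probability is $\mu$ should therefore have weight $1/\mu$. The learner never sees these weights, and the adversary can change them by manipulating the learners upstream.

We show that the answer is yes, and determine the form of the price.

- **The optimal rate is attainable** (Theorem 10). A new bandit algorithm, with learning rates increasing geometrically across layers, gives regret $(CL\Lambda/\beta)^{5L}\sqrt{AT}$. Here $A$ is the number of actions and $\Lambda$ is logarithmic. The learners exchange no messages and estimate no reach probabilities.
- **An exponent linear in $L$ is necessary** (Theorem 16). For small $\beta$ and large $T$, every choice of bandit algorithms has worst-case regret at least $c_L\beta^{2-L/2}\sqrt T$. If all states run the same algorithm, no bound $\mathrm{poly}(1/\beta)\sqrt T$ holds, even for $L=3$.
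- **The missing clock is the cause** (Proposition 17). If learners see the episode number, identical learners achieve $\mathrm{poly}(L,A,1/\beta)\sqrt T$.

### 1.1 Prior Work

Per-state learners for adversarial rewards go back to Even-Dar et al. [2009], who update every state in every round. Under bandit feedback, Neu et al. [2010] and Luo et al. [2021] supply the learners with computed or estimated reach probabilities. Centralized algorithms achieve $\tilde O(\sqrt T)$ regret with polynomial coefficients [Rosenberg and Mansour 2019, Jin et al. 2020, Kulkarni et al. 2026]. All of these use information that a learner in MAIN lacks. Even the automata of Wheeler and Narendra [1986] are told the global time. We know of no earlier $\tilde O(\sqrt T)$ bound for adversarial rewards without such information.

Kash et al. pass from visited rounds to all rounds by bounding the time between visits, and leave the episodic case for future work. Per-round regrets have both signs, so such a bound alone does not control the reweighted sum, and we do not rely on their results. Uneven update frequencies are known to harm Monte Carlo control [Oliviers and Vinnicombe 2026]. In extensive-form games, Fiegel et al. [2023] avoid reach-probability weights by fixing the sampling policy. Our learners act on-policy.

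Several ingredients are borrowed. Mixing past posteriors is due to Bousquet and Warmuth [2002]; we mix square roots, for a different purpose. Paying for one learner's movement with a negative regret term is familiar from games [Syrgkanis et al. 2015]. Lemma 7 is a sector inequality in the sense of Dirichlet forms [Ma and Röckner 1992]. Blum and Mansour [2007] study weighted regret with revealed weights. Proposition 17 adapts geometric resampling [Neu and Bartók 2013].

## 2 Preliminaries

### 2.1 Assumptions

The $S$ states form $L\ge2$ layers, the first being $\{s_1\}$, and there are $A\ge2$ actions. An episode visits one state per layer, under a fixed unknown kernel $P$. Let $\mu^\pi(s)$ be the probability that policy $\pi$ visits $s$. We use the episodic form of the first assumption of Kash et al.

**Assumption 1.** $\mu^\pi(s)\ge\beta>0$ for all $\pi$ and $s$.

In particular $S\le L/\beta$. We write $\Lambda=\ln(4LAT/\beta)$, and $C$ for absolute constants that may change between lines.

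### 2.2 MDP and Regret

Let $\mathcal F_{t-1}$ contain everything that precedes episode $t$. It determines the current policy $\pi_t$ and the law of a reward function $r_t$ with values in $[-1,1]$. The adversary draws $r_t$ from this law, independently of the coming trajectory. Let $V_t^\pi,Q_t^\pi$ be the value functions for $\mathbb E[r_t\mid\mathcal F_{t-1}]$. When $\pi=\pi_t$ we write $V_t,Q_t,\mu_t$.

**Definition 2.** The regret and the local regrets are
$$\mathrm{Reg}(T)=\max_\pi\mathbb E\sum_{t=1}^T\big[V_t^\pi(s_1)-V_t(s_1)\big],\qquad R_s(u)=\mathbb E\sum_{t=1}^T\big[Q_t(s,u)-V_t(s)\big].$$

The maximum is attained by a deterministic policy.

**Lemma 3** (Performance difference, Kakade and Langford [2002]). The regret against a deterministic $\pi$ equals $\sum_s\mu^\pi(s)R_s(\pi(s))$.

### 2.3 Clockless algorithms

**Definition 4.** A *clockless learner* maps the sequence of its own past actions and feedback to a distribution over actions. A *team* has one such learner per state. The maps may depend on the state and on $T,L,A,\beta$.

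This is simply a bandit algorithm. An algorithm with private randomness is covered by taking the conditional law of its action given its history.

In episodic MAIN, $\pi_t(\cdot|s)$ is the distribution that the learner at $s$ would use at its next visit. After each episode, every visited learner receives the sum $G$ of the rewards from its own step onward.

## 3 An algorithm with long memory

Let $K(k)=\frac1{k(k+1)}$ for $k\ge1$, so that $\sum_{k\ge n}K(k)=1/n$.

**Algorithm 1** (RECALL)

1. **Require:** $\eta\in(0,1/2]$.
2. **Initialize:** $q_n$ is uniform for all $n\le0$.
3. At visit $n=1,2,\dots$:
   - Set $p_n(a)\propto\big(\sum_{k\ge1}K(k)\sqrt{q_{n-k}(a)}\big)^2$.
   - Play $a_n\sim p_n$, receive $G$, and set $\ell_n=(L-G)/(2L)\in[0,1]$.
   - Set $\hat\ell_n(a)=\ell_n\mathbb 1\{a=a_n\}/p_n(a)$.
   - Set $q_n(a)\propto p_n(a)/(1+\eta\hat\ell_n(a))$.

For a sufficiently large absolute constant $C_0$, the learners in layer $h$ use
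$$\eta_h=\min\Big\{\frac12,\ \frac{\Gamma^{\,h-(L+1)/2}}{\sqrt{AT}}\Big\},\qquad\Gamma=\frac{C_0L^2\Lambda^7}{\beta^{10}}.\tag{1}$$

## 4 Regret analysis

The slowly changing property of Kash et al. bounds movement per step. Charging hidden weights by that measure leads to terms $1/\eta_1$, $\eta_hT/\eta_{h+1}$ and $\eta_LT$, which balance at $T^{L/(L+1)}$. We instead measure movement at all time scales together.

**Definition 5.** The *energy* of a sequence is
$$\mathcal E_N(f)=\sum_{1\le i<j\le N}K(j-i)\,\|f_i-f_j\|^2.$$
We use the $\ell_1$ norm for distributions and the Euclidean norm otherwise.

The analysis has two stages.

**Stage I: One learner.**

1. Mixing past posteriors earns negative regret.
2. Hidden weights cost their energy, while the learner is credited with its own energy.

**Stage II: The team.**

3. The energy of a state's weights is bounded by the energy of the learners upstream.
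4. With the rates (1), each learner's credit covers the cost it causes downstream.

### 4.1 Hidden weights

This subsection is deterministic. Fix an action $u$ and put $X_n=\frac12\ln(Aq_n(u))$. Define
$$(\partial f)_n=f_n-\sum_{k\ge1}K(k)f_{n-k},$$
and let $\mathrm{Var}_n(f)$ be the variance of $f_{n-k}$ for $k\sim K$, summed over coordinates.

**Step 1.**

**Lemma 6.** The values $X_n$, $n\le T$, lie in an interval of length $2\Lambda$ containing $0$. For $1\le n\le T$ we have $\|q_n-p_n\|_1\le4\eta$ and
$$\eta\big(\ell_n-\hat\ell_n(u)\big)\le2(\partial X)_n-\frac{\mathrm{Var}_n(X)}{2\Lambda}-\mathrm{Var}_n(\sqrt q)+\frac{\eta^2}{p_n(a_n)}.$$

**Proof.** Each $\sqrt{q_j}$ is a unit vector, so the normalizer of $p_n$ is $Z=1-\mathrm{Var}_n(\sqrt q)\le1$. The terms with $k\ge n$ give $p_n(a)\ge1/(An^2)$. The normalizer of $q_n$ is
$$Z'=1-\frac{\eta\ell_n}{1+\eta\ell_n/p_n(a_n)}\in[1-\eta,1].$$
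Hence $\|q_n-p_n\|_1\le2(1/Z'-1)\le4\eta$. Also $q_n(u)\ge p_n(u)^2/2\ge1/(2A^2T^4)$, which gives the range of $X$.

Since $Z'\le1-\eta\ell_n+\eta^2/p_n(a_n)$, the inequality $\ln(1+x)\le x$ yields
$$\eta\big(\ell_n-\hat\ell_n(u)\big)\le2X_n-\ln(Ap_n(u))+\eta^2/p_n(a_n).\tag{2}$$
Moreover,
$$\ln(Ap_n(u))=2\ln\mathbb E_ke^{X_{n-k}}-\ln Z\ge2\ln\mathbb E_ke^{X_{n-k}}+\mathrm{Var}_n(\sqrt q).$$
Let $Y=X_{n-k}-\ln\mathbb E_ke^{X_{n-k}}$, so that $|Y|\le2\Lambda$ and $\mathbb E_ke^Y=1$. The elementary bound $e^y-1-y\ge y^2/(2+|y|)$ gives
$$\ln\mathbb E_ke^{X_{n-k}}-\mathbb E_kX_{n-k}=\mathbb E_k[e^Y-1-Y]\ge\frac{\mathrm{Var}_n(X)}{4\Lambda}.$$
Substitute the last two displays into (2). ∎

**Step 2.** For Exp3, the counterpart of $\partial X$ is a first difference, which stops telescoping when weights are attached. The heavy tail of $K$ provides a substitute, proved in Appendix A.

**Lemma 7.** Let $N\le T$. Let real sequences $w,f$ vanish outside $\{1,\dots,N\}$, with $|w|\le W$ and $|f|\le M$. Then
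$$\sum_nw_n(\partial f)_n\le4\Lambda\sqrt{\big(\mathcal E_N(w)+2\Lambda W^2\big)\big(\mathcal E_N(f)+2\Lambda M^2\big)}+2WM.$$

**Lemma 8.** For every history, every $N\le T$ and all weights $w_1,\dots,w_N\in[1,W]$,
$$\sum_{n=1}^Nw_n\big(\ell_n-\hat\ell_n(u)\big)\le\frac{C\Lambda^3\mathcal E_N(w)-\frac1{48}\mathcal E_{N+1}(p)+CW^2\Lambda^4}{\eta}+C\eta W\sum_{n=1}^N\frac1{p_n(a_n)}.$$

**Proof.** Let $f$ be a Euclidean sequence of diameter at most $d$. In the formula
$$\mathrm{Var}_n(f)=\sum_{j<k}K(j)K(k)\|f_{n-j}-f_{n-k}\|^2,$$
keep only $j=1$. Since $K(1)=1/2$ and $K(k+1)\ge K(k)/3$,
$$\sum_{n=1}^N\mathrm{Var}_n(f)\ge\tfrac16\mathcal E_{N-1}(f)\ge\tfrac16\big(\mathcal E_N(f)-d^2\big).$$
Multiply Lemma 6 by $w_n$ and sum, using $w_n\ge1$ on the variances. Then $\eta$ times the left side of the lemma is at most
$$2\sum_{n=1}^Nw_n(\partial X)_n-\frac{\mathcal E_N(X)}{12\Lambda}-\frac{\mathcal E_N(\sqrt q)}6+C\Lambda+\eta^2W\sum_{n=1}^N\frac1{p_n(a_n)}.$$

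Setting $X_n=0$ for $n>N$ does not affect the first sum. Apply Lemma 7 with $M=2\Lambda$, followed by $8\Lambda\sqrt{ab}\le192\Lambda^3a+b/(12\Lambda)$. The first two terms are then together at most $C\Lambda^3\mathcal E_N(w)+CW^2\Lambda^4$.

Finally, $\|p_i-p_j\|_1\le2\|\sqrt{q_i}-\sqrt{q_j}\|_2+8\eta$ for $i,j\le N$. Therefore
$$\mathcal E_{N+1}(p)\le8\mathcal E_N(\sqrt q)+128\eta^2N+4.$$
Since $N\le\sum_n1/p_n(a_n)$, the lemma follows. ∎

### 4.2 From one learner to the team

**Step 3.** Suppose $s$ is visited in episodes $t_1<\dots<t_{N_s}$, and let $w^s_n=1/\mu_{t_n}(s)$. Let $p^s$ be the sequence of distributions of its learner, and put $E_s=\mathbb E\,\mathcal E_{N_s+1}(p^s)$. Write $s'\prec s$ if $s'$ is in an earlier layer, and set $B=\lceil2\Lambda/\beta\rceil$.

**Lemma 9.** $\displaystyle\mathbb E\,\mathcal E_{N_s}(w^s)\le\frac{SB^4}{\beta^4}\sum_{s'\prec s}E_{s'}+\frac1{\beta^2}.$

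**Proof.** Consider the event that every state is visited in every block of $B$ consecutive episodes. It fails with probability at most $ST(1-\beta)^B\le1/T$. Since $\mathcal E_{N_s}(w^s)\le T/\beta^2$ always, failure contributes at most $\beta^{-2}$. Assume the event holds.

Changing a policy one state at a time shows that
$$|\mu^\pi(s)-\mu^{\pi'}(s)|\le\sum_{s'\prec s}\|\pi(\cdot|s')-\pi'(\cdot|s')\|_1.$$
Consequently,
$$|w^s_i-w^s_j|^2\le\frac S{\beta^4}\sum_{s'\prec s}\|\pi_{t_i}(\cdot|s')-\pi_{t_j}(\cdot|s')\|_1^2.$$

Fix $s'$. Then $\pi_{t_i}(\cdot|s')=p^{s'}_{m(i)}$, where $m(i)-1$ counts the visits to $s'$ before episode $t_i$. The map $m$ is nondecreasing, takes each value at most $B$ times, and satisfies
$$m(j)-m(i)\le t_j-t_i\le B(j-i)\qquad(i<j).$$
Pairs with $m(i)=m(j)$ contribute nothing. For the others, $K(j-i)\le B^2K(m(j)-m(i))$, and each pair of values arises at most $B^2$ times. Summing over $i<j$ and $s'$ proves the claim. ∎

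**Step 4.**

**Theorem 10.** Under Assumption 1, MAIN with RECALL and the rates (1) satisfies, against every adversary,
$$\mathrm{Reg}(T)\le\frac{CL^2\Lambda^4}{\beta^2}\,\Gamma^{(L-1)/2}\sqrt{AT}\le\Big(\frac{CL\Lambda}\beta\Big)^{5L}\sqrt{AT}.$$

**Proof.** If some rate is capped at $1/2$, then $\Gamma^{(L-1)/2}\sqrt{AT}\ge T$ and the trivial bound $2LT$ suffices. Assume no rate is capped.

Given $\mathcal F_{t-1}$ and a visit to $s$, the mean of $\ell-\hat\ell(u)$ is $(Q_t(s,u)-V_t(s))/(2L)$. The visit has probability $\mu_t(s)$, so
$$R_s(u)=2L\,\mathbb E\sum_{n=1}^{N_s}w_n^s\big(\ell_n-\hat\ell_n(u)\big).\tag{3}$$
Also $\mathbb E\sum_n1/p_n(a_n)\le AT$. Lemma 8 holds on every history, so it applies with the random $N_s$ and $w^s$, and with $W=1/\beta$. Together with Lemma 9 it gives, for $s$ in layer $h$,
$$\frac{R_s(u)}{2L}\le\frac1{\eta_h}\Big(\frac{C\Lambda^3SB^4}{\beta^4}\sum_{s'\prec s}E_{s'}-\frac{E_s}{48}+\frac{C\Lambda^4}{\beta^2}\Big)+\frac{C\eta_hAT}\beta.$$

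Insert this into Lemma 3. The numbers $\mu^\pi(s)$ are at least $\beta$ and sum to one in each layer. For $s$ in layer $h$, the total coefficient of $E_s$ is therefore at most
$$\frac1{\eta_h}\Big(\frac{CL\Lambda^3SB^4}{\beta^4\,\Gamma}-\frac\beta{48}\Big).$$
Since $S\le L/\beta$ and $B\le3\Lambda/\beta$, this is nonpositive for large $C_0$. Dropping the energies leaves
$$\mathrm{Reg}(T)\le CL^2\Big(\frac{\Lambda^4}{\beta^2\eta_1}+\frac{\eta_LAT}\beta\Big),$$
and (1) completes the proof. ∎

**Remark.** Theorem 10 also holds for discounted returns. Lemma 3 then has a factor $\gamma^{h-1}$ in layer $h$, which only reduces downstream costs relative to upstream credits.

## 5 Lower bound

Take actions $\{0,1\}$, the root $s_1$, and two states $x_h,x'_h$ in each layer $h\ge2$. Let $\beta\le1/100$. Fix a team whose regret is at most $R$ for every kernel satisfying Assumption 1 and every adversary. Fix $\Delta\in(0,\frac1{16L}]$, to be chosen later, and put
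$$\bar R=R/\Delta+1.$$
In this section $p$ denotes the probability of action $1$. The proof has three steps.

1. Low regret forces a learner to follow a target chosen by the adversary.
2. If one learner follows a changing target, the next must follow one with about $1/\beta$ times as many changes.
3. No learner can follow a target that changes too quickly to be detected.

### 5.1 Steering a learner

**Step 1.** Returns could carry information about downstream learners. The adversary can suppress it, as we prove in Appendix B.

**Lemma 11.** Let signals $g_t(s)\in[-1,1]$ be determined by $\mathcal F_{t-1}$. The adversary can arrange that, given $\mathcal F_{t-1}$, a visit to $s$ and action $a$, the return is Bernoulli with mean $\frac12+\Delta g_t(s)a$. For every deterministic $\pi$ we then have
$$\sum_s\mu^\pi(s)\,\mathbb E\sum_tg_t(s)\big(\pi(s)-p_t(s)\big)\le R/\Delta.\tag{4}$$

A *run* of a single learner is a process of the following form. Before round $n$, a signal $g_n\in[-1,1]$ is chosen, using the past and any outside randomness. The learner then draws $a_n$ and receives Bernoulli feedback with mean $\frac12+\Delta g_na_n$.

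The adversary can reproduce any run at the visits to a state. After each visit it draws the next signal from its conditional law given the run so far, and holds that signal until the next visit. If the reproduction stops early, we complete the run with fresh randomness outside the MDP. The run has the same law whatever the visit times are. This is where we use the absence of a clock.

A run is *steered* if a target $y_n\in(0,1)$ is chosen before each round and $g_n=\operatorname{sign}(y_n-p_n)$. Targets are reproduced along with signals. Writing $d_n^u=g_n(u-p_n)$, a steered run satisfies
$$|y_n-p_n|=y_nd_n^1+(1-y_n)d_n^0.\tag{5}$$

**Definition 12.** A learner is *$(k,\delta,N)$-steerable* if $\mathbb E\sum_{n\le N}|y_n-p_n|\le\delta N$ in every steered run of $N$ rounds whose targets lie in $\{\frac13,\frac23\}$ and change at most $k$ times.

**Lemma 13.** Consider a run of a team member with at most $T/4$ rounds. Suppose it is steered to a constant $y\in[\frac13,\frac23]$, then to a constant $y'\in(0,1)$, and then receives zero signals. The phase of each round may depend on the past. Summing over the two steered phases,
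$$\mathbb E\sum|y_n-p_n|\le4\bar R,\qquad\mathbb E\sum d_n^1\ge-5\bar R/y'.$$
In particular, every team member is $(1,\delta,N)$-steerable if $N\le T/4$ and $4\bar R\le\delta N$.

**Proof.** We first show that every run of at most $T/4$ rounds has $\mathbb E\sum_nd_n^u\le\bar R$. Reproduce it under uniform transitions, with all other signals zero. The state's reach probability is a constant, at least $1/2$, so (4) bounds the expected sum over the rounds played by $R/\Delta$. By Hoeffding's inequality, unplayed rounds contribute at most $(T/4)e^{-T/8}\le1$.

Let $b_i^u$ be the expected sum of $d_n^u$ in phase $i$. Applying this bound with and without the second phase gives $b_1^u\le\bar R$ and $b_1^u+b_2^u\le\bar R$. By (5), the error in phase 1 is $yb_1^1+(1-y)b_1^0$, which lies in $[0,\bar R]$. Hence $b_1^u\ge-2\bar R$ and $b_2^u\le3\bar R$. Likewise, the error in phase 2 lies in $[0,3\bar R]$, which forces $b_2^1\ge-3\bar R/y'$. Adding the two phases gives both bounds. For the last statement, condition on the first target. ∎

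### 5.2 Amplification

**Step 2.**

**Lemma 14.** Let $2\le h<L$, $\delta\le1/10$, $\beta\le\delta^2$ and $N\le T/4$, with $\delta N$ an integer and $\bar R\le\delta\beta N$. If the learner at $x_h$ is $(k,\delta,N)$-steerable with $k\ge1$, then the learner at $x_{h+1}$ is $(k\lfloor\delta^2/\beta\rfloor,\,2000\delta,\,\delta N)$-steerable.

**Proof.** Put $\rho=\beta/\delta\le\delta$ and $m=\lfloor\rho N/24\rfloor$. Since $\bar R\ge1$, we have $\rho N\ge\delta^{-2}$ and $m\ge\rho N/48$.

*Windows.* Fix a steered run of the learner at $x_{h+1}$ as in the conclusion. Cut its rounds into windows. Start a new window when the current one has $m$ rounds, or when the next round would bring its $k$-th change of target. Each window contains at most $k-1$ changes, and there are at most
$$\delta N/m+\delta/\rho+1\le50\delta/\rho$$
windows.

Let $I$ be the window with a given index, empty if there is none. Write $y^1=y$ and $y^0=1-y$. We will show that
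$$\mathbb E\sum_{n\in I}y_n^ud_n^u\le17\rho\delta N\qquad(u=0,1).\tag{6}$$
By (5), summing over $u$ and the windows then bounds the total error by $1700\delta\cdot\delta N$, as required. The two cases of (6) use different MDPs, which is allowed because the law of the run is the same in both.

*The MDP.* Fix $u$. The root moves to $x_2'$ with probability $1-\beta$ under action $1$ and with probability $\beta$ under action $0$. Otherwise it moves to $x_2$. For $j\ne h$, the transitions are $x_j\to x_{j+1}$ and $x_j'\to x_{j+1}'$. In layer $h$,
$$P(x_{h+1}\mid x_h',a)=\tfrac12,\qquad P(x_{h+1}\mid x_h,a)=\beta+\rho\,\mathbb 1\{a=1-u\},$$
and the remaining probability goes to $x_{h+1}'$. Assumption 1 holds.

*The adversary.* Reproduce the fixed run at $x_{h+1}$. In episode $t$, let $y_t$ and $d_t^u$ refer to the next round of that run. Among the first $N$ episodes, phase 1 consists of those whose next round lies in an earlier window than $I$. Phase 2 consists of those whose next round lies in $I$. Each episode's phase is known before it starts. Let $\tau_1,\tau_2$ be the phase lengths.

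- Steer the root to $\frac12$ in phase 1 and to $\beta$ in phase 2.
- Steer $x_h$ to $\frac13$ in phase 1 and to $y_t$ in phase 2.
- Set the signals at the remaining states, and all signals after these phases, to zero.

The target of $x_h$ changes at most $k$ times. Completing its run to $N$ rounds with a constant target, steerability gives
$$\mathbb E\sum_{\text{phase 2}}\mu_t(x_h)\,|y_t-p_t(x_h)|\le\delta N.\tag{7}$$

*Visit rates.* Write $\lambda_t=\mu_t(x_h')=\beta+(1-2\beta)p_t(s_1)$ and $\nu_t=\mu_t(x_{h+1})$. Then
$$\nu_t=\lambda_t/2+(1-\lambda_t)\big(\beta+\rho\,\pi_t(1-u\mid x_h)\big).$$
In phase 1 we have $\nu_t\ge\frac14-\frac12|p_t(s_1)-\frac12|$, and there are at most $\delta N$ visits to $x_{h+1}$. Lemma 13, applied to the root, gives
$$\mathbb E\tau_1\le4\delta N+8\bar R\le5\delta N.\tag{8}$$
In phase 2, write $\nu_t=\rho(1-y_t^u)+\varepsilon_t$. Then
$$|\varepsilon_t|\le2\beta+p_t(s_1)+\rho\,\mu_t(x_h)|y_t-p_t(x_h)|.$$
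By (7), Lemma 13 and $\beta=\rho\delta$,
$$\mathbb E\sum_{\text{phase 2}}|\varepsilon_t|\le3\beta N+4\bar R+\rho\delta N\le5\rho\delta N.\tag{9}$$

*The comparator.* Apply (4) to a policy that plays $1$ at the root and $u$ at $x_{h+1}$. The root contributes at least $-5\bar R/\beta\ge-5\delta N$, by Lemma 13. The policy reaches $x_h$ with probability only $\beta$, so that state contributes at least $-\beta N$. It reaches $x_{h+1}$ with probability at least $1/4$. Therefore
$$\mathbb E\sum_{\text{phase 2}}d_t^u\le\mathbb E\tau_1+4(\bar R+5\delta N+\beta N)\le33\delta N.$$
Both possible targets satisfy $y^u(1-y^u)=2/9$. Hence the rounds of $I$ played in phase 2 contribute to (6)
$$\mathbb E\sum_{\text{phase 2}}\nu_t\,y_t^ud_t^u\le\tfrac29\rho\cdot33\delta N+5\rho\delta N\le13\rho\delta N.$$

*Unplayed rounds.* If a round of $I$ is not played in phase 2, then $\tau_1+\tau_2=N$. Since $1-y_t^u\ge1/3$, one of the following must hold:
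$$\tau_1>N/2,\qquad\sum_{\text{phase 2}}|\varepsilon_t|>\rho N/12,\qquad\sum_{\text{phase 2}}\nu_t\ge\rho N/12\ge2m.$$
By (8) and (9), the first two have probabilities at most $10\delta$ and $60\delta$. Phase 2 contains at most $m$ visits to $x_{h+1}$. Their number minus $\sum\nu_t$ is a martingale sum with variance at most $\mathbb E\sum\nu_t\le m$. By Chebyshev's inequality, the third event has probability at most $1/m\le5\delta$.

Unplayed rounds thus contribute at most $75\delta m\le4\rho\delta N$. This proves (6). ∎

**Step 3.** The next lemma is a standard testing bound, proved in Appendix B.

**Lemma 15.** If $44\Delta^2N\le k$ and $\delta<1/12$, no learner is $(k,\delta,N)$-steerable.

**Theorem 16.**

1. For each $L\ge3$ there is $c_L>0$ such that, for $\beta\le c_L$ and $T\ge\beta^{-L}$, every clockless team has worst-case regret at least $c_L\,\beta^{2-L/2}\sqrt T$.
2. Let $L=3$ and suppose $x_2$ and $x_3$ run the same algorithm. For each integer $J\ge1$ there is $c_J'>0$, depending only on $J$, such that the worst-case regret is at least $c_J'\,\beta^{1-J/2}\sqrt T$ whenever $\beta\le c_J'$ and $T\ge\beta^{-J-2}$.

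**Proof.** For part 1, set $J=L-2$. Below, $c>0$ denotes constants depending only on $J$.

Put $\delta_j=2000^{\,j-J}/20$ for $0\le j\le J$. Let $N_0$ be the largest multiple of $\prod_{j<J}\delta_j^{-1}$ not exceeding $T/4$. Define
$$N_{j+1}=\delta_jN_j,\qquad k_0=1,\qquad k_{j+1}=k_j\lfloor\delta_j^2/\beta\rfloor.$$
For sufficiently small $\beta$ we have $N_J\ge cT$ and $k_J\ge c\beta^{-J}$. Choose
$$\Delta=\min\Big\{\frac1{16L},\ \sqrt{\frac{k_J}{44N_J}}\Big\}\ge\frac{c\,\beta^{-J/2}}{\sqrt T}.$$

Suppose that $\bar R\le\delta_0\beta N_J$. By Lemma 13, the learner at $x_2$ is $(k_0,\delta_0,N_0)$-steerable. Apply Lemma 14 a total of $J$ times. In part 1, use $h=2,\dots,L-1$. In part 2, use $h=2$ each time, which is possible because steerability is a property of the algorithm alone. We obtain a $(k_J,1/20,N_J)$-steerable learner, contradicting Lemma 15.

Hence $R/\Delta+1>\delta_0\beta N_J\ge c\beta T$. Since $\beta T\ge\beta^{-2}$ is large, $R\ge c\beta T\Delta\ge c\beta^{1-J/2}\sqrt T$. ∎

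## 6 Discussion

### 6.1 Learners with a clock

Suppose a learner sees the episode number whenever it is visited. After a visit in episode $t$, let it form $\hat\ell$ as in Algorithm 1 and, up to and including its next visit, use
$$\pi_{t+j}(a|s)\propto\pi_t(a|s)\,e^{-\eta j\hat\ell(a)}.$$
It starts from the uniform distribution.

**Proposition 17.** Under Assumption 1, with $\eta=\beta\sqrt{\ln A/((A+2L)T)}$ at every state,
$$\mathrm{Reg}(T)\le\frac{4L^2}\beta\sqrt{(A+2L)T\ln A}.$$

The proof is in Appendix B. These learners still exchange no messages, so time stamps alone remove both obstructions in Theorem 16.

### 6.2 Limitations

For fixed $L$, and ignoring logarithms, we have placed the optimal exponent of $1/\beta$ between $L/2-2$ and $5L$. We do not know its exact value. Both bounds concern adaptive adversaries, and the lower bound uses adaptivity. Theorem 10 uses the order of the layers, so it does not cover continuing MDPs with cycles.

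## Appendix

### A Technical tools

**Proof of Lemma 7.** In this proof $\pi$ is the circle constant. On $\ell^2(\mathbb Z)$, the operator $\partial$ has Fourier multiplier
$$\sigma(\theta)=\sum_{k\ge1}K(k)(1-e^{-ik\theta}),\qquad|\theta|\le\pi.$$
Splitting the sum at $k=T$ gives $|\sigma(\theta)|\le\Lambda|\theta|+2/T$.

For $k\le\pi/|\theta|$ we have $1-\cos k\theta\ge2k^2\theta^2/\pi^2$ and $K(k)\ge1/(2k^2)$. All other terms have nonnegative real part. Thus, for $\theta\ne0$,
$$\operatorname{Re}\sigma(\theta)\ge\Big\lfloor\frac\pi{|\theta|}\Big\rfloor\frac{\theta^2}{\pi^2}\ge\frac{|\theta|}{2\pi}.$$
It follows that
$$|\sigma|\le4\Lambda\cdot2\operatorname{Re}\sigma+2/T.\tag{10}$$

By Parseval's identity,
$$\frac1{2\pi}\int2\operatorname{Re}\sigma\,|\hat f|^2=\sum_{n\in\mathbb Z}\sum_{k\ge1}K(k)(f_n-f_{n-k})^2=\mathcal E_N(f)+\sum_{n=1}^Nf_n^2\Big(\frac1n+\frac1{N+1-n}\Big).$$
This is at most $\mathcal E_N(f)+2\Lambda M^2$, and the analogous bound holds for $w$.

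Finally, $\sum_nw_n(\partial f)_n\le\frac1{2\pi}\int|\sigma||\hat w||\hat f|$. Insert (10) and apply Cauchy–Schwarz to each term, using $\|w\|_2\|f\|_2\le TWM$ for the second. ∎

### B Omitted proofs

**Proof of Lemma 11.** Put
$$z(s,a)=\Delta g_t(s)a-\sum_{s'}P(s'|s,a)\,\Delta g_t(s')p_t(s'),$$
where the sum is empty in the last layer. Then $|z|\le2\Delta$.

Draw a fair bit $\xi$. Given $\xi$, select at most one pair, choosing $(s,a)$ with probability $2\max\{(1-2\xi)z(s,a),0\}$. There are fewer than $4L$ pairs, so these probabilities sum to at most $16L\Delta\le1$. Give reward $\xi$ to all pairs in the last layer and $0$ to the rest. Then add $1-2\xi$ to the reward of the selected pair.

All rewards lie in $\{-1,0,1\}$, and every return is $\xi$ or $1-\xi$. The mean reward is $z(s,a)$, plus $1/2$ in the last layer. Backward induction gives $Q_t(s,a)=\frac12+\Delta g_t(s)a$, which determines the law of the binary return. Lemma 3 gives (4). ∎

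**Proof of Lemma 15.** Split the rounds into at most $k$ blocks of length at most $\lceil N/k\rceil$. Give each block an independent uniform target in $\{\frac13,\frac23\}$.

Fix a round $n$ and condition on the earlier blocks. At most $N/k$ rounds of its block precede it. Compare the laws of the learner's history under the two possible targets. Each of those rounds contributes at most $4\Delta^2/(\frac14-\Delta^2)\le22\Delta^2$ to their relative entropy, so the total is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Since $|p-\frac13|+|p-\frac23|\ge\frac13$ for every $p$, we get $\mathbb E|y_n-p_n|\ge\frac12\cdot\frac13\cdot\frac12=\frac1{12}$. ∎

**Proof of Proposition 17.** Continue the process after episode $T$ with zero rewards, so that every visit has a successor. After a visit in episode $t$ with action $a$, the probability of $a$ is nonincreasing until the next visit. It falls by at most $\pi_t(a|s)\eta\hat\ell(a)\le\eta$ per episode. Coupling trajectories therefore gives $|\mu_{t+j}(s)-\mu_t(s)|\le j\eta L$.

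Let $D$ be the time from a visit to $s$ in episode $t$ until the next one. Given $\mathcal F_t$, it is dominated by a geometric variable with parameter $\beta$, and
$$\mathbb E\Big[\sum_{j=1}^D\mu_{t+j}(s)\,\Big|\,\mathcal F_t\Big]=1.$$
Hence
$$\big|\mu_t(s)\,\mathbb E[D\mid\mathcal F_t]-1\big|\le\eta L/\beta^2,\qquad\mathbb E[D^2\mid\mathcal F_t]\le2/\beta^2.$$

At its visits, the learner runs exponential weights on the nonnegative losses $D_n\hat\ell_n$. The standard second-order bound gives
$$\mathbb E\sum_nD_n\big(\ell_n-\hat\ell_n(u)\big)\le\frac{\ln A}\eta+\frac\eta2\,\mathbb E\sum_n\frac{D_n^2}{p_n(a_n)}\le\frac{\ln A}\eta+\frac{\eta AT}{\beta^2}.$$
Given $\mathcal F_{t-1}$ and a visit, the mean of $|\ell-\hat\ell(u)|$ is at most $2$. Replacing $D_n$ by $w_n^s$ thus changes the left side by at most $2\eta LT/\beta^2$. Now (3) and Lemma 3 give
$$\mathrm{Reg}(T)\le2L^2\Big(\frac{\ln A}\eta+\frac{\eta(A+2L)T}{\beta^2}\Big),$$
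and the choice of $\eta$ yields the claim. ∎
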